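# Persuading Stable Matching When Agents Draw Inferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who knows the state of the world matches the two sides of a market and sends each agent a private signal. We ask which outcomes she can make stable, with probability one, when two agents who consider leaving their partners may compare signals and learn from each other's willingness to leave. For all value functions outside a set of measure zero, and with countably many signals allowed, we show that two local linear conditions give the exact answer. The result covers announced matchings. It also covers hidden matchings, provided that two agents who meet see each other's partners. For an explicitly given outcome, the conditions can be checked, and a stable policy described, in polynomial time. Finitely many signals may not suffice, even with two worlds. We then turn to the stability notion of Shaki, Gan and Kraus, in which each agent consults only her own posterior. There, with the number of worlds part of the input, deciding whether private signals can keep one given matching stable is EXP-complete, and so has no polynomial-time algorithm.

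## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed principal influences agents by choosing what they learn. Shaki, Gan and Kraus (2025) brought this question to the stable matching problem of Gale and Shapley (1962). Their principal observes the world, sends signals and announces a matching. The matching must have no blocking pair when each agent ranks partners by her own posterior. They gave efficient algorithms for several special cases and proved that private persuasion is NP-hard with two worlds. They also asked what happens when agents communicate, and how stability should be defined when the matching is hidden.

Behind these questions lies a more basic one: *which matchings can private information keep stable?* For games, the corresponding question is answered by the linear inequalities of Bayes correlated equilibrium (Bergemann and Morris, 2016). We give an answer of this kind for matching when agents draw inferences from one another. We also show that no efficiently checkable answer exists when they do not.

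| | Agents draw inferences | Agents use only their own posteriors |
|---|---|---|
| Can a given matching be kept stable? | P* (Thm. 5.1) | EXP-complete (Thm. 6.1) |
| Does the optimal utility reach a threshold? (announced matchings) | in NP* (Thm. 5.2) | EXP-complete (Thm. 6.1) |
| Do finitely many signals suffice? | no (Prop. 3.4) | yes |

*Table 1: Summary of results. (\* Outside a measure-zero set of value functions. The hardness results hold on open sets.)*

**Motivation.** A blocking pair has to agree to block. A firm approached by a worker will ask why the worker wants to move, and the two may compare what the platform told them. Inference of this kind is standard in the theory of matching with incomplete information. It constrains the principal, because a pair can pool its signals. It also gives her a tool, because each agent may fear that the other is willing only when the new match is a poor one.

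### 1.1 Challenges and Contributions

With inference, merging two signals changes what every other agent can deduce, so the usual revelation principle is unavailable. Moreover, each agent belongs to $n$ pairs. Information that stops her from leaving for one agent may make her leave for another. Our contributions are as follows.

- **A characterization of stable outcomes.** We introduce two conditions. The *veto condition* asks that the states can be divided between the two agents of each pair so that neither gains, on average, on her own share. The *anchor condition* asks that one of the two has a belief at which she does not want the other, and at which the veto condition holds for all her pairs. Both are necessary. If they hold with any slack, they are sufficient (Theorem 3.3). The divisions and beliefs chosen for different pairs need not be related in any way.

- **Efficient algorithms.** For almost all values, the two conditions decide in polynomial time whether a given outcome can be made stable. With announced matchings, the principal's optimal utility is then the value of a linear program that has an optimal solution using at most as many matchings as there are worlds.

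- **Infinitely many signals.** We give a market with four couples and two worlds in which a matching can be kept stable, but not by public signals and not by finitely many private ones.

- **Intractability without inference.** Under the notion of Shaki et al., private persuasion is EXP-complete when the number of worlds is unrestricted. This holds even if the matching is fixed in advance, and it survives perturbation of the values.

### 1.2 Related Work

Blocking under asymmetric information goes back to the coarse and fine cores of Wilson (1978). Our notion is a pairwise notion in that tradition. For matching, Liu et al. (2014), Liu (2020) and Chen and Hu (2024) define stability with inference; see Li (2026) for recent structural results. These papers study models of workers with private types, whereas our principal designs the information of both sides. Koh (2022) characterizes outcomes of games that are stable against unilateral deviations under some information structure.

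The closest earlier result is due to Carroll (2016), who studies two agents who can each accept or reject one deal. He bounds the loss from adverse selection over all information structures by splitting the prior into parts on which one agent or the other refuses. Our veto condition is such a splitting. For one pair, a public signal naming the refusing agent suffices. Our problem is to protect all pairs simultaneously, which is where the anchor condition arises.

Our signals use the contagion argument of Rubinstein's (1989) email game, developed by Kajii and Morris (1997) and applied to information design by Morris, Oyama and Takahashi (2024). The last paper starts contagion from an assumed dominance state. We assume no such state, and we run a separate contagion for every pair.

On the algorithmic side, Arieli and Babichenko (2019) and Dughmi and Xu (2017) study private persuasion of receivers with binary actions. Arieli et al. (2021) characterize feasible joint posteriors for a binary state. Our hardness proof uses alternating machines, in the spirit of the EXP-completeness of succinct zero-sum games (Feigenbaum, Koller and Shor, 1995).

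## 2 Preliminaries

There are two sides $A$ and $B$, each with $n\ge2$ agents. A *pair* is a set $e=\{a,b\}$ with $a\in A$ and $b\in B$. A matching $M$ is a set of $n$ disjoint pairs, and $M(x)$ is the partner of $x$. A world $\omega$ is drawn from a prior $\mu$ with full support on a finite set $\Omega$. Agent $x$ has value $v_x(y\mid\omega)$ for partner $y$. The principal has utility $u(M\mid\omega)=\sum_{e\in M}u(e\mid\omega)$. In computational statements all inputs are rational.

### 2.1 Outcomes and Policies

An *outcome* is a distribution $\pi$ over world–matching combinations whose marginal on $\Omega$ is $\mu$. We write $\Theta$ for its support and call $\theta=(\omega,M)\in\Theta$ a *state*. The outcome that always selects $M$ is denoted by $\mu\otimes M$.

A *policy implementing $\pi$* draws $\theta\sim\pi$ and then a signal profile $s=(s_x)_{x\in A\cup B}$ from a distribution $\sigma(\cdot\mid\theta)$. Signals come from countable sets. The policy is known to all. Agent $x$ observes $s_x$ and $h_x(\theta)$, where

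- $h_x(\theta)=M$ if the matching is *announced*, and
- $h_x(\theta)=M(x)$ if the matching is *hidden*.

Two agents who meet see each other's $h$. With an announced matching this tells them nothing new. With a hidden matching it shows them each other's current partners. Formally, a *meeting* is $m=(e,C)$, where $e=\{a,b\}$ is a pair and $C\subseteq\Theta$ is a nonempty level set of $(h_a,h_b)$. We call $m$ a meeting *of* $a$ and of $b$, and say it is *realized* at $\theta$ if $\theta\in C$. At each state, exactly one meeting of each pair is realized.

To measure slack we use a switching cost $\varepsilon\in\mathbb R$, which may be negative. The case of interest is $\varepsilon=0$. For $m=(\{x,y\},C)$, the *gain* of $x$ is the vector $g_{x,m}\in\mathbb R^\Theta$ given by

$$
g_{x,m}(\omega,M)=v_x(y\mid\omega)-v_x(M(x)\mid\omega)-\varepsilon\qquad\text{for }(\omega,M)\in C,
$$

and by zero outside $C$. If $x$ and $y$ are already partners on $C$, we instead set both gains to $-1$ on $C$.

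### 2.2 Stability with Inference

A *plan* at a meeting $m=(\{a,b\},C)$ is a function $q(s_a,s_b)\in[0,1]$. It gives the probability that $a$ and $b$ leave their partners for each other. A signal $t$ of $x\in\{a,b\}$ *participates* if $\mathbb E[q(s_a,s_b)\mathbf 1\{\theta\in C,\ s_x=t\}]>0$.

**Definition 2.1 (Stable policy).** A plan *blocks* if some signal participates, and every participating signal $t$ of either agent $x$ satisfies

$$
\mathbb E\big[q(s_a,s_b)\,g_{x,m}(\theta)\,\mathbf 1\{s_x=t\}\big]>0 .
$$

A policy is *stable at cost $\varepsilon$* if no plan blocks at any meeting. It is *stable* if it is stable at cost $0$.

Thus each agent evaluates a move conditional on her own signal and on the move taking place. Plans of arbitrarily small positive probability count as blocks. For announced matchings and public signals, the definition agrees with that of Shaki et al.

## 3 Structure of Stable Outcomes

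### 3.1 Vetoes and Anchors

**Definition 3.1 (Veto).** A vector $p\in\mathbb R^\Theta_{\ge0}$ is *vetoable* at $m=(\{a,b\},C)$ if $p=p^a+p^b$ for some $p^a,p^b\ge0$ with $\langle p^a,g_{a,m}\rangle\le0$ and $\langle p^b,g_{b,m}\rangle\le0$.

We call $p^x$ the *share* of $x$. The vetoable vectors form a convex cone. By the minimax theorem, $p$ is vetoable if and only if

$$
\sum_\theta p(\theta)\min\{\lambda g_{a,m}(\theta),\,(1-\lambda)g_{b,m}(\theta)\}\le0\qquad\text{for all }\lambda\in[0,1].
$$

**Definition 3.2 (Anchor).** An *anchor* for $m=(e,C)$, *held* by $x\in e$, is a vector $p\in\mathbb R^\Theta_{\ge0}$ such that $p(C)=1$, $\langle p,g_{x,m}\rangle\le0$, and $p$ is vetoable at every meeting of $x$.

We say that $\pi$ *passes the test at cost $\varepsilon$* if, with gains computed at that cost,

- **(V)** $\pi$ is vetoable at every meeting, and
- **(A)** every meeting has an anchor.

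Raising the cost only makes these conditions easier to satisfy. The following is our main result.

**Theorem 3.3.** *Let the matching be announced or hidden, and let $\pi$ be an outcome.*

1. *If some policy implementing $\pi$ is stable at cost $\varepsilon$, then $\pi$ passes the test at cost $\varepsilon$.*
2. *If $\pi$ passes the test at some cost $\varepsilon_0<\varepsilon$, then some policy implementing $\pi$ is stable at cost $\varepsilon$.*

*Proof of part 1.* Fix a meeting $m=(\{x,y\},C)$ and signals $t,t'$. Let $P_{t,t'}(\theta)=\mathbb P(\theta,\ s_x=t,\ s_y=t')$. The plan that leaves exactly at $(t,t')$ does not block. Hence $\langle P_{t,t'},g_{z,m}\rangle\le0$ for some $z\in\{x,y\}$, and $P_{t,t'}$ is vetoable at $m$.

Summing the shares over $t'$ shows that $P^x_t(\theta):=\mathbb P(\theta,\ s_x=t)$ is vetoable at $m$. This holds at every meeting of $x$. Summing further over $t$ gives (V).

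The plan $q\equiv1$ does not block either. So some agent $x$ of $m$ has a signal $t$ with $P^x_t(C)>0$ and $\langle P^x_t,g_{x,m}\rangle\le0$. Then $P^x_t/P^x_t(C)$ is an anchor for $m$. ∎

Part 2 is proved in Section 4. The proof above uses only two kinds of plans: leaving regardless of the signals, and leaving at a single pair of signals. The theorem therefore remains true for any smaller class of plans that contains these two kinds.

### 3.2 An Example

**Example 1.** There are two equally likely worlds. We describe a belief by the probability $\rho$ of the second world. Agents $a,a'\in A$ and $b,b'\in B$ are matched by $M$ to four further agents. Everyone has value $0$ for her partner in $M$. The other expected values are $-1$, except for the following.

| Pair | Value to the agent in $A$ | Value to the agent in $B$ |
|---|---|---|
| $\{a,b\}$ | $\rho-0.1$ | $0.9-\rho$ |
| $\{a,b'\}$ | $\rho-0.8$ | $1$ |
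| $\{a',b\}$ | $1$ | $0.2-\rho$ |

**Proposition 3.4.** *In Example 1, some stable policy implements $\mu\otimes M$. No such policy is public, and no such policy uses finitely many signals.*

*Proof.* Consider the test at cost $-0.01$. Every belief is vetoable for $\{a,b\}$: give the first world to $a$ and the second to $b$. The vetoable beliefs for $\{a,b'\}$ are $\rho\le0.79$, and those for $\{a',b\}$ are $\rho\ge0.21$. So (V) holds. Agent $a$ holds the anchor $\rho=0$ for $\{a,b\}$ and $\{a,b'\}$, and $b$ holds the anchor $\rho=1$ for $\{a',b\}$. The prior is an anchor for all other pairs. Theorem 3.3 gives a stable policy.

At any common belief one of the three listed pairs blocks, so public signals fail.

Now suppose a stable policy has finitely many signals. By the proof of part 1, every posterior of $a$ is at most $0.8$ and every posterior of $b$ is at least $0.2$. Moreover, every combination $(s_a,s_b)$ of positive probability is either *low*, with joint posterior at most $0.1$, or *high*, with joint posterior at least $0.9$. Hence each low combination shares its $b$-signal with a high one, and each high combination shares its $a$-signal with a low one.

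Following these links, we reach a cycle. Choose a plan that leaves only at combinations on the cycle, with the same small unconditional probability for each. Every participating signal occurs in equally many low and high combinations. It gains at least $0.8$ in one kind and loses at most $0.1$ in the other. So the plan blocks, a contradiction. ∎

Condition (A) does not follow from (V). Exchange the entries $\rho-0.8$ and $0.2-\rho$ in the table. Then (V) still holds. But an anchor held by $a$ needs $\rho\ge0.2$, and one held by $b$ needs $\rho\le0.8$. At these beliefs each wants the other, so $\{a,b\}$ has no anchor.

## 4 Constructing a Stable Policy

We now prove part 2 of Theorem 3.3. Gains are computed at cost $\varepsilon$ unless stated otherwise.

The idea is to give the two agents of each meeting nearly equal random numbers, whose order encodes which of them vetoes. A positive number on its own says almost nothing about the state, so it hardly disturbs the other pairs. The lowest number, zero, is informative. We control what it reveals by also sending it, much more often, in states drawn from an anchor. A pair may see a zero on each side, so a further correction is needed. Because the market is bipartite, the corrections stop there.

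### 4.1 Creating Slack

For each meeting, fix an anchor at cost $\varepsilon_0$. Call its agent the *holder* of the meeting, and the other agent the *guest*. For $m=(e,C)$, let

$$
V_m=\{x\in e:\ g_{x,m}(\theta)<0\text{ for some }\theta\in C\}.
$$

A *veto rule* at $m$ assigns to each $\theta\in C$ a distribution $\varphi(\cdot\mid\theta)$ on $V_m$. It is *strict for $p$* if

$$
\sum_{\theta\in C}p(\theta)\varphi(x\mid\theta)g_{x,m}(\theta)<0\qquad\text{for every }x\in V_m .
$$

Call a set $Z$ of meetings *admissible* if it contains at most one meeting held by an agent of $A$ and at most one held by an agent of $B$.

**Lemma 4.1.** *For every admissible $Z$ there are a positive vector $p_Z\in\mathbb R^\Theta$, with $p_\varnothing=\pi$, and a veto rule $\varphi_{Z,m}$ at every meeting $m$, with the following properties. Suppose the pair of $m$ contains the holders of all meetings in $Z$.*

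- *(a) If $m\notin Z$, then $\varphi_{Z,m}$ is strict for $p_Z$.*
- *(b) If $m\in Z$ and $x$ holds $m$, then $\langle p_Z,g_{x,m}\rangle<0$.*

*Proof.* First, a positive vector that is vetoable at $m=(e,C)$ at cost $\varepsilon_0$ has a strict rule. Indeed, at cost $\varepsilon$, every share that is nonzero on $C$ has negative total gain, so its owner lies in $V_m$. If some $x\in V_m$ has a zero share on $C$, transfer to her a little mass at a state where her gain is negative.

For $Z=\varnothing$, take $\pi$ and use (V).

For $Z=\{m\}$, take the anchor of $m$ plus $\delta\pi$. This vector is positive, and at cost $\varepsilon_0$ it is vetoable at every meeting of the holder. This gives (a). The anchor has negative total gain for the holder at cost $\varepsilon$, so (b) holds for small $\delta>0$.

If $|Z|=2$, the holders form a pair $e$, and only meetings of $e$ are constrained. Their sets of states partition $\Theta$. For each $m=(e,C)\in Z$, let $p_Z=p_{\{m\}}$ on $C$. Let $p_Z=\pi$ elsewhere, and use the rules of $\pi$.

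At all unconstrained meetings, use the rules of $\pi$. ∎

### 4.2 The Signals

Let $\tau>0$ be small and put $\eta=\tau^2$. Define $w(k)=\eta(1-\eta)^{k-1}$ for integers $k\ge1$. Every meeting $m$ gives a number $i_m\ge0$ to its holder and a number $j_m\ge1$ to its guest. The signal of an agent is the list of her numbers, indexed by her meetings.

For admissible $Z$ and a state $\theta$, define a distribution $L_Z(\cdot\mid\theta)$ on signal profiles as follows. Independently for each meeting $m$, draw $j_m\sim w$ and then choose $i_m$.

1. If $m\in Z$, set $i_m=0$.
2. If $m\notin Z$ is not realized at $\theta$, draw $i_m\sim w$ independently.
3. If $m\notin Z$ is realized at $\theta$, draw an agent from $\varphi_{Z,m}(\cdot\mid\theta)$. Set $i_m=j_m-1$ if it is the holder, and $i_m=j_m$ if it is the guest.

In case 3, we have $i_m=0$ with probability at most $\eta$. For each $k\ge1$, we have $i_m=k$ with probability between $(1-\eta)w(k)$ and $w(k)$.

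Call a profile *proper* if no agent receives two zeros. The policy is

$$
\sigma(s\mid\theta)=\frac{F(\theta,s)}{\sum_{s'}F(\theta,s')},\qquad
F(\theta,s)=\mathbf 1\{s\text{ is proper}\}\sum_{Z\text{ admissible}}\tau^{|Z|}\,p_Z(\theta)\,L_Z(s\mid\theta).
$$

It implements $\pi$ exactly, since $\theta$ is drawn from $\pi$ before the signals.

Below, constants in $O(\cdot)$ depend on the instance and on the objects of Lemma 4.1, but not on $\tau$ or on the signals. Under $L_\varnothing$, a zero occurs with probability at most $n^2\eta$. Hence $\sum_sF(\theta,s)=(1+O(\tau))\pi(\theta)$, and the policy satisfies

$$
\mathbb P(\theta,s)=(1+O(\tau))\,F(\theta,s). \tag{1}
$$

### 4.3 Stability of the Policy

For a pair $e=\{a,b\}$, write $s_e=(s_a,s_b)$.

**Lemma 4.2.** *The following holds for all sufficiently small $\tau$. Let $m=(e,C)$ be a meeting, and let $t$ satisfy $\mathbb P(\theta\in C,\ s_e=t)>0$. Let $i$ and $j$ be the holder's and the guest's numbers for $m$ in $t$. Let $z$ be the holder if $i<j$, and the guest otherwise. Then $i\le j$ and*

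$$
\mathbb E\big[g_{z,m}(\theta)\,\mathbf 1\{s_e=t\}\big]<0 .
$$

*Proof.* Let $S$ be the set of meetings other than $m$ for which $t$ contains a zero. Since $t$ is part of a proper profile, $S$ is admissible and its holders lie in $e$. If $i=0$, the same is true of $S\cup\{m\}$. Let $W$ be the product of $w(k)$ over all positive entries $k$ of $t$ that belong to meetings other than $m$.

Fix $\theta\in C$ and an admissible $Z$. Put $Y=S$ if $m\notin Z$, and $Y=S\cup\{m\}$ if $m\in Z$. Let $r_Z(\theta)$ be the probability that $(i_m,j_m)=(i,j)$ under $L_Z(\cdot\mid\theta)$. Finally, let

$$
T_Z(\theta)=\tau^{|Z|}\,L_Z(s_e=t\text{ and }s\text{ is proper}\mid\theta).
$$

*Upper bound.* The other meetings of $e$ are not realized at $\theta$, so each has two independent numbers. Any meeting of another pair contributes at most one number to $s_e$. So the entries of $s_e$ outside $m$ are independent of one another and of $(i_m,j_m)$.

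Such an entry equals a given $k\ge1$ with probability at most $w(k)$. It equals zero with probability at most $\eta$, unless its meeting is in $Z$. Therefore

$$
T_Z(\theta)\le\tau^{|Z|}\eta^{|Y\setminus Z|}\,W\,r_Z(\theta)=\tau^{|Y|+|Z\triangle Y|}\,W\,r_Z(\theta). \tag{2}
$$

*Lower bound when $Z=Y$.* The zeros required by $S$ now occur surely. Each positive entry $k$ outside $m$ has probability $w(k)$, except that at most $2n$ realized meetings may each lose a factor $1-\eta$.

For properness, consider the event that no meeting of a pair disjoint from $e$ produces a zero. None of these meetings is in $Z$. So the event has probability at least $1-n^2\eta$, and it is independent of $s_e$.

On this event, take any agent $y\notin e$. She holds no meeting in $Z$, so she can receive a zero only from a realized meeting with an agent of $e$. As the market is bipartite, there is exactly one such meeting. The agents of $e$ have at most one zero each in $t$. The profile is thus proper, and together with (2) we get

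$$
T_Z(\theta)=(1-O(\eta))\,\tau^{|Y|}\,W\,r_Z(\theta)\qquad\text{if }Z=Y. \tag{3}
$$

*Summation.* Let $\chi=1$ if $j-i\in\{0,1\}$ and $z\in V_m$, and let $\chi=0$ otherwise. By construction,

$$
r_Z(\theta)=\begin{cases}\chi\,w(j)\,\varphi_{Z,m}(z\mid\theta)&\text{if }m\notin Z,\\ \mathbf 1\{i=0\}\,w(j)&\text{if }m\in Z.\end{cases}
$$

Sum separately over the sets $Z$ that omit $m$ and those that contain it. By (1)–(3), for every $\theta\in C$,

$$
\frac{\mathbb P(\theta,\ s_e=t)}{W\,w(j)\,\tau^{|S|}}
=\chi\,\big(p_S(\theta)\varphi_{S,m}(z\mid\theta)+O(\tau)\big)
+\mathbf 1\{i=0\}\,\tau\,\big(p_{S\cup\{m\}}(\theta)+O(\tau)\big).
$$

Since $t$ has positive probability on $C$, either $\chi=1$ or $i=0$. In both cases $i\le j$.

Multiply by $g_{z,m}(\theta)$ and sum over $C$. If $\chi=1$, the first term has a negative sum for small $\tau$, by Lemma 4.1(a). If $i=0$, then $z$ is the holder, and the second term has a negative sum for small $\tau$, by Lemma 4.1(b). There are only finitely many triples $(m,S,z)$, so one choice of $\tau$ works for all $m$ and $t$. ∎

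*Proof of part 2 of Theorem 3.3.* Take $\tau$ as in Lemma 4.2, and consider a plan at a meeting $m=(e,C)$ in which some signal participates. Give a signal of the holder the *rank* $2i_m$, and a signal of the guest the rank $2j_m-1$. In Lemma 4.2, the agent $z$ is exactly the one whose signal has the smaller rank.

Ranks are nonnegative integers, so there is a participating signal of least rank. Say it belongs to $x$. Consider any combination of signals that contains it, has positive probability on $C$, and has $q>0$. The other signal in the combination also participates. Its rank has the opposite parity, and so is strictly larger.

By Lemma 4.2, the expected gain of $x$ is negative on every such combination. Her total expected gain at this signal is therefore negative, and the plan does not block. ∎

## 5 Computing Stable Policies

### 5.1 A Given Outcome

Let $\varepsilon^*(\pi)$ be the infimum of the costs at which $\pi$ passes the test. By Theorem 3.3, $\pi$ can be made stable at every cost above $\varepsilon^*(\pi)$ and at no cost below it.

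**Theorem 5.1.** *Let the matching be announced or hidden.*

1. *Given an instance and the list of probabilities of $\pi$, the sign of $\varepsilon^*(\pi)$ can be computed in polynomial time. If it is negative, a description of a stable policy implementing $\pi$ can be computed in polynomial time. If it is positive, no such policy exists.*
2. *For fixed $\mu$ and $\pi$, the value functions for which $\varepsilon^*(\pi)=0$ form a set of Lebesgue measure zero.*

*Proof.* There are at most $n^2|\Theta|$ meetings. Each of the conditions "$\pi$ is vetoable at $m$" and "$x$ holds an anchor for $m$" is a linear feasibility problem of polynomial size, with coefficients affine in $\varepsilon$.

Feasibility of a system in standard form is determined by the signs of the minors of its augmented matrix. After clearing denominators, these minors are integer polynomials in $\varepsilon$ with coefficients of polynomial bit length. By Cauchy's root bound, there is a polynomially bounded $N$ such that each has constant sign on $[-2^{-N},0)$ and on $(0,2^{-N}]$. Running the test at $\pm2^{-N}$ therefore gives the sign of $\varepsilon^*(\pi)$.

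If the sign is negative, apply Section 4 with $\varepsilon_0=-2^{-N}$ and $\varepsilon=0$. There are polynomially many admissible sets. The vectors $p_Z$, the veto rules and the margins in Lemma 4.1 have polynomial bit length, as do the constants in Lemma 4.2. So $\tau$ can be taken to have polynomial bit length. These numbers describe the policy.

For part 2, each of the finitely many conditions above has a threshold cost, and $\varepsilon^*(\pi)$ equals one of these thresholds. Fix a condition at $m=(e,C)$. Let $x$ be the proposed holder, or either agent of $e$ in the case of (V), and let $x'$ be her partner on $C$.

An anchor remains an anchor when restricted to the level set of $h_x$ that contains $C$. So the condition involves only meetings of $x$ at which her partner is $x'$. Lower $v_x(y\mid\omega)$ and $v_y(x\mid\omega)$ by a common amount, for all $\omega$ and all $y\ne x'$ on the other side. At these meetings, this has the same effect as raising $\varepsilon$ by that amount.

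Hence each line in this direction contains at most one value function for which the threshold is zero. The set of such value functions is semialgebraic, so it is null by Fubini's theorem. ∎

### 5.2 Optimal Outcomes

Suppose the matching is announced and the cost is zero. Call $M$ *anchored* if $\mu\otimes M$ satisfies (A). Let $K_M\subseteq\mathbb R^\Omega_{\ge0}$ be the cone of vectors that are vetoable for every pair when the matching is $M$. Consider the linear program

$$
\max\ \sum_{M\text{ anchored}}\ \sum_\omega p_M(\omega)\,u(M\mid\omega)
\qquad\text{subject to}\qquad \sum_{M\text{ anchored}} p_M=\mu,\quad p_M\in K_M. \tag{4}
$$

**Theorem 5.2.** *With announced matchings, and for almost all value functions, the supremum of the principal's utility over stable policies equals the value of (4). The program has an optimal solution that uses at most $|\Omega|$ matchings. Deciding whether its value reaches a given threshold is in NP.*

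The proof is in the appendix. We do not claim an efficient algorithm for choosing the matchings. With one world and ties, (4) is the maximum-weight stable matching problem, which is NP-hard (Iwama et al., 1999).

## 6 Agents Who Do Not Draw Inferences

We return to the notion of Shaki et al. Call a policy *naively stable at cost $\varepsilon$* if, almost surely, there is no pair $\{x,y\}$ such that

$$
\mathbb E\big[v_x(y\mid\omega)-v_x(M(x)\mid\omega)\ \big|\ h_x,s_x\big]>\varepsilon
$$

and the same holds with $x$ and $y$ exchanged. When no cost is mentioned, it is zero. For announced matchings, this is their definition of a stable private policy.

Finitely many signals suffice under this notion, since it is enough to tell each agent whom she prefers to her partner. However, the principal can no longer treat pairs separately. We show that she may have to solve an arbitrary exponential-time computation.

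**Theorem 6.1.** *When the number of worlds is part of the input, the following problems are EXP-complete.*

1. *Given a matching $M$, decide whether some naively stable policy implements $\mu\otimes M$.*
2. *With announced matchings, decide whether some naively stable policy gives the principal at least a given utility.*

*The instances in the reduction keep their answer when each of the agents' values is perturbed by less than $1/40$.*

The proof is in the appendix. By the time hierarchy theorem, neither problem has a polynomial-time algorithm. The last sentence of the theorem shows that excluding a null set of values, as in Theorem 5.1, does not remove the hardness.

## 7 Conclusion

For agents who draw inferences, two local conditions determine, for almost all values, which outcomes private signals can make stable. For agents who consult only their own posteriors, the same question is EXP-complete.

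Several cases remain open. Theorem 3.3 does not settle the boundary case $\varepsilon^*(\pi)=0$, nor does it say when finitely many signals suffice. For hidden matchings, we assumed that agents who meet see each other's partners, and allowing them to conceal their partners would create further plans. Finally, Shaki et al. ask about matched partners who share their signals. The informed units would then be couples, whose possible meetings form triangles. This case needs a new idea, because the lower bound in Lemma 4.2 uses bipartiteness.

## A Omitted Proofs

### A.1 Proof of Theorem 5.2

By part 1 of Theorem 3.3, the outcome of every stable policy is feasible for (4). It remains to approach the optimum of (4) by stable policies.

We exclude value functions under which some agent is indifferent between two partners in some world. We also exclude those for which, for some $M$, one of the properties "$M$ is anchored" and "$K_M\neq\{0\}$" has threshold cost zero. Raising all the values $v_x(M(x)\mid\omega)$ by a common amount acts on these properties as raising the cost does. So the excluded set is null, as in Theorem 5.1.

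Call $p\in\mathbb R^\Omega_{\ge0}$ *slack* for $M$ if, for every pair, it splits into shares such that each nonzero share has negative total gain. Equivalently, $p\in K_M$ at some negative cost. Sums of slack vectors are slack.

Take an optimal solution $(p_M)$ of (4). Every matching that it uses is anchored at a negative cost and has a nonzero slack vector $r_M$. We claim that $p_M+\delta r_M$ is slack for every $\delta>0$. For a given pair, add the shares of the two vectors. At least one agent then has negative total gain. Suppose the other has a nonzero share with total gain zero. As there are no ties, her share contains a world where her gain is positive. Passing a little of this mass to the first agent makes both totals negative.

For small $\delta$, the vectors $(1-\sqrt\delta)(p_M+\delta r_M)$ sum to at most $\mu$ in each coordinate. Assign the remaining mass of each world $\omega$ to a matching that is stable in $\omega$. Since there are no ties, the point mass at $\omega$ is slack for that matching, and it provides an anchor for every pair at a negative cost. We obtain an outcome $\pi'$ in which every matching used has a slack vector and is anchored at a negative cost.

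Finally, mix $\pi'$ with a sufficiently small multiple of the product of its two marginals. Slackness is preserved, by giving the new mass to an agent with negative total gain. Every matching used now occurs in every world, so its anchors are supported on $\Theta$. The resulting outcome passes the test at a negative cost, and Theorem 3.3 gives a stable policy for it. Its utility is arbitrarily close to the value of (4).

For the support bound, fix an optimal $(p_M)$ and optimize over scalars $\lambda_M\ge0$ with $\sum_M\lambda_Mp_M=\mu$. A basic optimal solution has at most $|\Omega|$ nonzero scalars. The corresponding list of matchings is an NP certificate: checking that they are anchored and solving (4) over them both take polynomial time. ∎

### A.2 Proof of Theorem 6.1

**Membership.** Replace the signal of each agent $x$ by the set $D_x$ of agents whom she strictly prefers to her partner under her posterior. After this merging, she still has nonpositive expected gain from every $y\notin D_x$.

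It therefore suffices to consider distributions over $(\omega,M,(D_x)_x)$ with marginal $\mu$ in which no two agents list each other. For every $x$, $M$, $D_x$ and $y\notin D_x$, we impose the linear constraint just described. Conversely, every such distribution is naively stable. Both problems thus reduce to linear programs of exponential size.

**The problem we reduce from.** The input is a Boolean circuit $R(c,i,c')$ with $c,c'\in\{0,1\}^k$ and $i\in\{0,1\}$. Call a nonempty set $U\subseteq\{0,1\}^k$ *closed* if, for every $c\in U$ and every $i$, some $c'\in U$ has $R(c,i,c')=1$.

Deciding whether a closed set exists is EXP-hard. Indeed, EXP equals alternating polynomial space (Chandra, Kozen and Stockmeyer, 1981). Take such a machine with binary branching and a step counter, so that it halts from every configuration. Let $R$ allow the following moves:

- from an existential configuration, to either successor;
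- from a universal configuration, to its $i$-th successor;
- from an accepting halting configuration, to the initial configuration.

No other moves are allowed. If the machine accepts, the configurations from which it accepts form a closed set. Conversely, by backward induction on the counter, the machine accepts from every configuration in a closed set. Following moves inside the set leads to an accepting halting configuration, and then to the initial one.

**A formula.** Build a 3-CNF formula in variables $c,c',d\in\{0,1\}^k$, bits $i,j$, and auxiliary variables. It should be satisfiable for given $(c,i,c',j,d)$ exactly when

$$
R(c,i,c')=1,\qquad d=c\ \text{ if }j=0,\qquad d=c'\ \text{ if }j=1. \tag{5}
$$

Add a *mask* bit $f$, and replace every variable $z$ other than $i,j$ by the masked variable $z\oplus f$. Splitting each clause according to the value of $f$ gives a formula $\Phi$ with at most four literals per clause. Let $\Lambda$ consist of $f$ and the masked variables. Every satisfying assignment of $\Phi$ decodes to a tuple satisfying (5).

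**The market.** A world is $(I,J,\ell,\beta)\in\{0,1\}^2\times\Lambda\times\{0,1\}$, and the prior is uniform. For each variable $z$ of $\Phi$, define a function $X_z$ of the world by

$$
X_i=I,\qquad X_j=J,\qquad X_z=|\Lambda|\cdot\mathbf 1\{\ell=z,\ \beta=1\}\quad\text{for }z\in\Lambda.
$$

There are four main agents $a_0,\dots,a_3\in A$. Define three sets of variables:

- $Q_1$ contains all variables of $\Phi$;
- $Q_2$ contains $f$ and the masked bits of $d$;
- $Q_3$ contains $f$, $i$ and the masked bits of $c$ and $c'$.

For each $t\in\{1,2,3\}$ and $z\in Q_t$, add two new agents $b,b'\in B$ and form the directed cycle $a_0\to b\to a_t\to b'\to a_0$. On each arc $x\to y$, set $v_x(y\mid\cdot)=X_z$ and $v_y(x\mid\cdot)=1-X_z$.

To *test* a main agent $x$ with a function $G$ of the world, add a new agent $y\in B$ with $v_x(y\mid\cdot)=G$ and $v_y(x\mid\cdot)=1$. At any cost $\varepsilon<1$, naive stability forces the posterior expectation of $G$ for $x$ to be at most $\varepsilon$. We use the following tests.

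- For each clause of $\Phi$, test $a_0$ with $1$ minus the sum of its literals. Here $z$ is read as $X_z$ and $\neg z$ as $1-X_z$.
- For each $i^*\in\{0,1\}$, test $a_2$ with $\frac14-\mathbf 1\{J=0,\ I=i^*\}$.
- Test $a_3$ with $\frac12-J$.

Give every agent introduced so far a new partner on the other side. This defines $M$ and balances the sides. Everyone has value $0$ for her partner in $M$, and all unspecified values are $-1$.

**A closed set gives a naively stable policy at cost $0$.** For each $c\in U$ and each $i$, fix a successor $c'\in U$ allowed by $R$. With $i$ uniform, this defines a Markov chain on $U$. Let $\nu$ be a stationary distribution.

Draw $c\sim\nu$, and draw $i,j,f,\ell$ uniformly and independently. Let $c'$ be the chosen successor, define $d$ by (5), and complete these values to a satisfying assignment of $\Phi$. The unmasked auxiliary values are chosen independently of $f$ and $\ell$. Let the world be $(i,j,\ell,\beta)$, where $\beta$ is the value of variable $\ell$. Because of the mask, this world is uniformly distributed. Conditioning on the world therefore defines a policy.

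Tell $a_0$ the whole assignment, and tell $a_t$ the variables in $Q_t$. Tell the two other agents on a cycle for $z$ the value of $z$.

Every agent on a cycle for $z$ has posterior expectation of $X_z$ equal to the value of $z$. So no arc blocks, and the clause tests are satisfied. By stationarity, $d$ has distribution $\nu$ for either value of $j$. Hence $\mathbb P(J=0,I=i^*\mid f,d)=\frac14$, which satisfies the tests of $a_2$. Finally, $J$ is independent of the signal of $a_3$, which satisfies her test.

**A naively stable policy at cost $0.1$ gives a closed set.** Write $\mathbb E_x$ for the posterior expectation of agent $x$. On an arc $x\to y$ for $z$, stability says that $\mathbb E_xX_z>0.1$ implies $\mathbb E_yX_z\ge0.9$. So almost surely the four expectations on a cycle are either all at least $0.9$ or all at most $0.1$. Assign $z$ the value $1$ in the first case and $0$ in the second.

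The whole assignment is determined by the signal of $a_0$. Its restriction to $Q_t$ is also determined by the signal of $a_t$, almost surely. If a clause were false, its test would have expectation at least $0.6$. So the assignment satisfies $\Phi$ and decodes to a random tuple $(c,i,c',j,d)$ satisfying (5).

Let $U$ be the support of $d$. Fix $d^*\in U$ and $i^*\in\{0,1\}$. The event $D=\{d=d^*\}$ is determined by the signal of $a_2$, so her tests give

$$
\mathbb P(J=0,\ I=i^*\mid D)\ge0.15 .
$$

The event $D$ is also determined by the signal of $a_0$. Whenever $(j,i)\ne(0,i^*)$, agent $a_0$ assigns probability at most $0.1$ to $\{J=0,\ I=i^*\}$. Hence $(j,i)=(0,i^*)$ has positive probability on $D$. By (5), there is a $c^*$ with $R(d^*,i^*,c^*)=1$ such that the event

$$
E=\{(c,i,c')=(d^*,i^*,c^*)\}
$$

has positive probability.

The event $E$ is determined by the signal of $a_3$, so $\mathbb P(J=1\mid E)\ge0.4$. It is also determined by the signal of $a_0$, who assigns probability at most $0.1$ to $J=1$ whenever $j=0$. Hence $j=1$ has positive probability on $E$. In that case $d=c^*$ by (5), so $c^*\in U$. Thus $U$ is closed.

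**Perturbations and utilities.** Raise every agent's value for her partner in $M$ by $0.05$. A further perturbation of less than $1/40$ in each value leaves every gain lower than its original value, by an amount strictly between $0$ and $0.1$. By the two directions above, the perturbed market has a naively stable policy implementing $\mu\otimes M$ exactly when a closed set exists. This proves hardness of the first problem.

For the second, give the principal utility $1$ for each pair of $M$ and $0$ for all other pairs. Her expected utility reaches $n$ exactly when she always selects $M$. ∎
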